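# When do the Pickands and CFG transforms identify an extreme-value copula?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-based Pickands and Capéraà–Fougères–Genest (CFG) estimators converge whether or not the copula of the data is of the extreme-value type. Their limits are two transforms of that copula, and both equal the Pickands dependence function $A$ in the extreme-value case. This paper determines when the converse holds. Among left-tail decreasing copulas, the two transforms identify an extreme-value copula if and only if it belongs to the Marshall–Olkin family. Among max-infinitely divisible copulas, they do so if and only if $A$ is piecewise linear with at most two kinks. When $A''$ is continuous and positive, the possible attractors of the competing copulas are also characterized. In particular, every Gumbel–Hougaard copula other than independence shares both transforms, Kendall's tau and Spearman's rho with a max-infinitely divisible copula in any prescribed domain of attraction. Consequences are drawn for the goodness-of-fit test of Genest, Kojadinovic, Nešlehová and Yan [*Bernoulli* **17** (2011) 253–275].

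## 1. Introduction

Consider a random pair $(U,V)$ distributed according to a copula $C$. By a result of Pickands [16], the extreme-value copulas are those of the form
$$
C_A(u,v)=\exp\{-\ell(-\log u,-\log v)\},\qquad \ell(x,y)=(x+y)A\Big(\frac{y}{x+y}\Big),
$$
where the Pickands dependence function $A$ is convex on $[0,1]$ and satisfies $\max(t,1-t)\le A(t)\le 1$. Thus $C=C_A$ exactly when
$$
\xi(t)=\min\Big(\frac{-\log U}{1-t},\frac{-\log V}{t}\Big)
$$
is exponential with rate $A(t)$ for every $t\in(0,1)$.

The estimators of Pickands [16] and Capéraà *et al.* [4] each exploit one moment of $\xi(t)$. Their rank-based versions, $A_n^{\rm P}$ and $A_n^{\rm CFG}$, are due to Genest and Segers [8]. For an arbitrary copula $C$, they estimate
$$
A_C^{\rm P}(t)=1/{\rm E}\{\xi(t)\},\qquad A_C^{\rm CFG}(t)=\exp[-\gamma-{\rm E}\{\log\xi(t)\}],
$$
where $\gamma$ is Euler's constant.

These two transforms were used by Genest *et al.* [7] to study their goodness-of-fit test under left-tail decreasing alternatives. They noted that consistency could fail, and showed that a Farlie–Gumbel–Morgenstern copula shares its CFG transform with an extreme-value copula. In that example, however, the two copulas are told apart by the Pickands transform, and also by Kendall's tau.

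This suggests the question studied here. If *both* transforms of $C$ equal the same Pickands dependence function $A$, must $C$ be $C_A$? A complete answer is given for three standard classes of positively dependent copulas. It is governed by the number of points in the support of $A''$.

Apart from [7], the closest earlier work concerns a different one-dimensional summary. Ghoudi *et al.* [9] conjectured that the form of Kendall's distribution characterizes extreme-value copulas, and Du and Nešlehová [6] found a counterexample. The tests of Kojadinovic and Yan [12] and Bücher *et al.* [2] rely instead on the entire empirical copula; see [3] for a review. A classical characterization of the Marshall–Olkin law, due to Block [1], requires a minimum to be exponential and independent of a difference. The one obtained below prescribes only two moments of the weighted minima.

The problem is formalized in Section 2 and solved in Section 3. Section 4 describes how different the extremes of $C$ and $C_A$ can be when identification fails. The consistency of the test is discussed in Section 5, and the longer proofs are given in four appendices.

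## 2. Twins of an extreme-value copula

### 2.1. Definitions

Call a copula $C\ne C_A$ a *twin* of $C_A$ if $A_C^{\rm P}=A_C^{\rm CFG}=A$. A twin is never an extreme-value copula. It will be sought in the following classes, each of which contains the next. A copula $C$ is:

- *positive quadrant dependent* (PQD) if $C(u,v)\ge uv$ for all $u,v$;
- *left-tail decreasing* (LTD) if $C(u,v)/(uv)$ is nonincreasing in each argument;
- *totally positive of order 2* (TP2) if $C(u,v)C(u',v')\ge C(u,v')C(u',v)$ whenever $u\le u'$ and $v\le v'$.

The TP2 copulas are exactly the max-infinitely divisible ones [11, Chapter 2]. They include all extreme-value copulas and serve as a relaxation of max-stability in models for block maxima [10].

Let $N(A)\in\{0,1,\dots,\infty\}$ be the number of points of $(0,1)$ in the support of the measure $A''$. When it is finite, $A$ is piecewise linear with $N(A)$ kinks. In particular, $N(A)\le1$ if and only if $C_A$ is a Marshall–Olkin copula [13],
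$$
{\rm MO}_{\lambda,\kappa}(u,v)=\min(uv^{1-\kappa},vu^{1-\lambda}),\qquad \lambda,\kappa\in[0,1].
$$
This family contains $\Pi(u,v)=uv$ and $M(u,v)=\min(u,v)$.

### 2.2. Reformulation along rays

Write $H(x,y)=C(e^{-x},e^{-y})$ and $\Delta=H-e^{-\ell}$. Since $\Pr\{\xi(t)>s\}=H\{s(1-t),st\}$, the identities $A_C^{\rm CFG}=A$ and $A_C^{\rm P}=A$ are equivalent to
$$
I_p(x,y)=\int_0^\infty\Delta(sx,sy)\,s^{p-1}\,{\rm d}s=0\qquad\text{for all }x,y>0, \tag{1}
$$
with $p=0$ and $p=1$, respectively.

It is convenient to set $x=e^{\sigma-z}$ and $y=e^{\sigma+z}$, and to use the same letter for a function in both coordinate systems. Condition (1) then reads
$$
\int_{-\infty}^\infty\Delta\, e^{p\sigma}\,{\rm d}\sigma=0\qquad\text{for all }z\in\mathbb R. \tag{2}
$$
The Fréchet–Hoeffding bounds give $|\Delta|\le\min\{e^\sigma,\exp(-e^\sigma)\}$. These integrals therefore converge absolutely and are continuous under pointwise convergence of copulas.

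Finally, put $\Box=\partial_z^2-\partial_\sigma^2=-4xy\,\partial_x\partial_y$ and $g(z)=\ell(e^{-z},e^z)$. Then, in the sense of distributions,
$$
\ell=e^\sigma g(z),\qquad \Box\ell=e^\sigma\nu,\qquad \nu=g''-g\ge0 .
$$
The support of the measure $\nu$ corresponds to that of $A''$ under $t=y/(x+y)$, so it has $N(A)$ points.

## 3. Identification

The main result is proved in Appendices A and B.

**Proposition 1.** *Let $A$ be any Pickands dependence function. Then:*

(a) *$C_A$ has no twin if and only if $C_A=M$;*

(b) *$C_A$ has no PQD twin if and only if $C_A\in\{\Pi,M\}$;*

(c) *$C_A$ has no LTD twin if and only if $N(A)\le1$, that is, $C_A$ is a Marshall–Olkin copula;*

(d) *$C_A$ has no TP2 twin if and only if $N(A)\le2$.*

The delicate part is (d). The TP2 property amounts to $\Box(-\log H)\ge0$, and $C_A$ meets this constraint with equality outside the rays that carry $\nu$. If $\nu$ is singular, there is no room for an ordinary smooth perturbation.

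Three rays, however, carry the vertices of a closed hexagon with sides parallel to the axes. Alternating masses on such a closed path form a signed measure with null margins, a device that goes back to Diliberto and Straus [5]. The resulting perturbation of $\log H$ satisfies (2) only approximately. Its square creates some slack between the rays, and this slack can absorb the error left by an earlier perturbation. A twin is obtained by repeating the operation at infinitely many scales, in the spirit of the iteration of Nash [14].

The test in [7] uses one transform at a time. The next result, proved in Appendix C, shows that fewer copulas are then identified.

**Proposition 2.** *Let $A_C$ denote either $A_C^{\rm P}$ or $A_C^{\rm CFG}$. Then $C_A$ is the only LTD copula with $A_C=A$ if and only if $C_A={\rm MO}_{\lambda,\kappa}$ for some $\lambda,\kappa\in[0,1]$ with $\max(\lambda,\kappa)=1$.*

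For example, if $\lambda,\kappa\in(0,1)$ and $\epsilon>0$ is small, then
$$
C(u,v)={\rm MO}_{\lambda,\kappa}(u,v)+\epsilon\,uv\,(2^{-1-p}-uv)\min(-\lambda\log u,-\kappa\log v) \tag{3}
$$
is an LTD copula. It has the CFG transform of ${\rm MO}_{\lambda,\kappa}$ when $p=0$, and its Pickands transform when $p=1$. By Proposition 1(c), no LTD copula other than ${\rm MO}_{\lambda,\kappa}$ has both.

## 4. Extremal behavior of twins

Twins would matter little if their extremes resembled those of $C_A$. Recall that $C$ is *attracted to* $C_B$ if $C(u^{1/n},v^{1/n})^n\to C_B(u,v)$ for all $u,v$. The following result, proved in Appendix D, lists all possible attractors in the smooth case. Derivatives at $0$ and $1$ are one-sided.

**Proposition 3.** *Let $A\neq B$ be Pickands dependence functions, and suppose that $A$ has a continuous, strictly positive second derivative on $(0,1)$. The following statements are equivalent:*

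(a) *some LTD copula $C$ with $A_C^{\rm P}=A$ is attracted to $C_B$;*

(b) *$B'(0)\ge A'(0)$ and $B'(1)\le A'(1)$;*

(c) *some TP2 twin of $C_A$ is attracted to $C_B$, has a continuous density on $(0,1)^2$, and has the same Kendall's tau and Spearman's rho as $C_A$.*

Degenerate parameter values aside, the hypothesis on $A$ holds for the eight extreme-value families simulated in [7]. The choice $B\equiv1$ always satisfies (b). Each of these models therefore has an asymptotically independent twin.

For the Gumbel–Hougaard, Galambos and Hüsler–Reiss copulas, $A'(0)=-1$ and $A'(1)=1$, so (b) holds for every $B$. The upper tail dependence coefficient of a twin, $2-2B(1/2)$, can then be any number in $[0,1]$. Yet both plug-in estimates of that coefficient converge to $2-2A(1/2)$.

## 5. Consistency of the test

To test $H_0: C\in\{C_{A_\theta}:\theta\in\mathcal O\}$ from a random sample of size $n$, Genest *et al.* [7] use
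$$
S_n^{\rm P}=n\int_0^1|A_n^{\rm P}-A_{\theta_n}|^2\,{\rm d}t\qquad\text{or}\qquad S_n^{\rm CFG}=n\int_0^1|A_n^{\rm CFG}-A_{\theta_n}|^2\,{\rm d}t,
$$
where $\theta_n$ estimates $\theta$. As in Section 5 of their paper, consistency means that the statistic tends to infinity in probability.

**Proposition 4.**

(a) *Suppose that $C$ is not a uniform limit of copulas from $H_0$. Assume either that $C$ is LTD and $N(A_\theta)\le1$ for all $\theta$, or that $C$ is TP2 and $N(A_\theta)\le2$ for all $\theta$. Then, whatever the estimator $\theta_n$,*
$$
\liminf_{n\to\infty}\,(S_n^{\rm P}+S_n^{\rm CFG})/n>0\qquad\text{almost surely.}
$$

(b) *Let $\mathcal O$ be an open interval. Suppose that $A_{\theta_0}''$ is continuous and positive on $(0,1)$ and that $\sup_t|A_\theta(t)-A_{\theta_0}(t)|=O(|\theta-\theta_0|)$. Let $\theta_n$ be obtained by inverting Kendall's tau or Spearman's rho, assumed to be a continuously differentiable function of $\theta$ with nonvanishing derivative. Then $S_n^{\rm P}$ and $S_n^{\rm CFG}$ are bounded in probability under every twin of $C_{A_{\theta_0}}$ described in Proposition 3(c).*

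To prove (a), note that the empirical law of the normalized ranks converges weakly to $C$, almost surely. Its margins are uniform on $\{1/(n+1),\dots,n/(n+1)\}$, and under these laws $\log u$ and $\log(-\log u)$ have bounded second moments. By uniform integrability, $A_n^{\rm P}\to A_C^{\rm P}$ and $A_n^{\rm CFG}\to A_C^{\rm CFG}$ pointwise on $(0,1)$.

Now suppose that $(S_n^{\rm P}+S_n^{\rm CFG})/n\to0$ along a subsequence. Along a further subsequence, $A_{\theta_n}$ converges uniformly to a Pickands dependence function $A$, which obeys the same bound on the number of kinks. Fatou's lemma and continuity give $A_C^{\rm P}=A_C^{\rm CFG}=A$. Hence $C=C_A$ by Proposition 1, a contradiction.

As for (b), Proposition 2 of [7] states that if $C$ is LTD and has a continuous density, then $\sqrt n(A_n^{\rm P}-A_C^{\rm P})$ and $\sqrt n(A_n^{\rm CFG}-A_C^{\rm CFG})$ converge weakly in $\mathcal C[0,1]$. Here both transforms equal $A_{\theta_0}$. Furthermore, the sample versions of tau and rho are $\sqrt n$-consistent, so $\theta_n-\theta_0=O_P(n^{-1/2})$. The triangle inequality yields the claim.

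**Remark.** The bounds on $N(A_\theta)$ in (a) are sharp in the following sense. If one $A_\theta$ exceeds them, Proposition 1 provides an alternative in the relevant class under which both estimators converge to $A_\theta$. For families of the type described in Proposition 2, the proof of (a) applies to each statistic separately.

## 6. Conclusion

Agreement of the two transforms with a Pickands dependence function identifies an LTD copula only in the Marshall–Olkin case, and a max-infinitely divisible copula only when there are at most two kinks. For the usual smooth models, some alternatives escape both versions of the test, as well as Kendall's tau and Spearman's rho, while having no tail dependence at all. When a fitted model is to be extrapolated into the tail, max-stability should thus be checked separately, for instance with the test in [2].

Two practical matters are not treated here. Proposition 4(b) does not cover maximum pseudo-likelihood estimation. In addition, the kinked models of Proposition 4(a) have singular components, so the bootstrap theory in [7] does not supply their critical values.

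## Appendix A: Proof of Proposition 1 when $N(A)\le2$

*The copulas $M$ and $\Pi$.* If $C_A=M$, or if $C_A=\Pi$ and $C$ is PQD, then $\Delta$ has constant sign. Either condition in (1) then forces $\Delta=0$.

*Sectors adjacent to an axis.* Let $C$ be LTD with $I_0=I_1=0$, and suppose that $\ell(x,y)=x+\beta y$ on a sector $\{0\le y\le rx\}$ with $r>0$. On this sector, $e^x\Delta=e^xH-e^{-\beta y}$ is nondecreasing in $x$. As $\Delta$ is Lipschitz, $\Delta_x+\Delta\ge0$ there almost everywhere. For $1/r\le a<b$,
$$
\int_0^\infty\!\!\int_a^b(\Delta_x+\Delta)(sw,s)\,{\rm d}w\,{\rm d}s=I_0(b,1)-I_0(a,1)+\int_a^bI_1(w,1)\,{\rm d}w=0 .
$$
The integrand thus vanishes almost everywhere. By continuity, $\Delta(x,y)=e^{-x}f(y)$ on the sector, with $f$ continuous and $|f|\le1$. Then
$$
0=I_1(w,1)=\int_0^\infty e^{-sw}f(s)\,{\rm d}s\qquad\text{for all }w\ge1/r,
$$
and $f=0$ by uniqueness of Laplace transforms. The same argument applies next to the other axis. When $N(A)\le1$, two such sectors cover the quadrant, so there is no LTD twin.

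*Two kinks.* Let $N(A)=2$, and let $C$ be TP2 with $I_0=I_1=0$. By the preceding step, $\Delta$ vanishes outside the middle sector $\Sigma=\{x>0,\ r_1x\le y\le r_2x\}$ and on its boundary. On $\Sigma$, one has $\ell=\alpha x+\beta y$ with $\alpha,\beta\in(0,1)$.

The map $T(x,y)=(y/r_1,r_2x)$ is a bijection of $\Sigma$ that preserves ${\rm d}\sigma\,{\rm d}z$. For $P\in\Sigma$, the points $P$ and $TP$ are the lower left and upper right corners of a rectangle whose other two corners lie on the boundary of $\Sigma$. Put $f=He^\ell$. Since $H$ is TP2 and $\ell$ is linear on $\Sigma$, it follows that $f(P)f(TP)\ge1$. Consequently,
$$
f(P)+f(TP)\ge2,\quad\text{with equality only if } f(P)=f(TP)=1. \tag{4}
$$
The sequence $\ell(T^jP)$ increases strictly to infinity. Hence
$$
\eta(P)=\sum_{j\ge1}(-1)^{j-1}e^{-\ell(T^jP)}>0,\qquad \eta(P)+\eta(T^{-1}P)=e^{-\ell(P)} .
$$
Integrating (2) with $p=0$ over $z$, and changing variables in the term involving $T^{-1}$, gives
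$$
0=\int_\Sigma(f-1)e^{-\ell}\,{\rm d}\sigma\,{\rm d}z=\int_\Sigma\{f(P)+f(TP)-2\}\,\eta(P)\,{\rm d}\sigma\,{\rm d}z .
$$
The splitting is legitimate because both $|f-1|\,\eta$ and $|f-1|\,\eta\circ T^{-1}$ are bounded by $|\Delta|$. By (4) and continuity, $f=1$ on $\Sigma$. There is thus no TP2 twin.

*Existence of twins.* Suppose that $\ell=\alpha x+\beta y$ on an open sector, with $\alpha,\beta>0$. Choose nonzero $a,b\in C_c^\infty(\mathbb R)$ such that $a(\sigma)b(z)$ is supported in that sector and $\int a\,{\rm d}\sigma=\int ae^\sigma{\rm d}\sigma=0$. For small $\epsilon>0$, the function $H=e^{-\ell}+\epsilon\, a(\sigma)b(z)$ has a positive mixed derivative in the sector, so it defines a twin.

This twin is PQD if $\min(\alpha,\beta)<1$, and LTD if $\max(\alpha,\beta)<1$, because the relevant inequalities are then strict for $e^{-\ell}$ on the support of the perturbation. One obtains a twin of $\Pi$, a PQD twin when $N(A)=1$ and $C_A\ne M$, and an LTD twin when $N(A)=2$. As the classes are nested, Proposition 1 holds whenever $N(A)\le2$.

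## Appendix B: Proof of Proposition 1 when $N(A)\ge3$

It suffices to construct a TP2 twin. The following criterion is used here and in Appendix D.

**Lemma.** *Let $L$ be continuous on $[0,\infty)^2$ and equal to $\ell$ on the axes and outside a bounded set. If $\Box L\ge0$ on the open quadrant in the sense of distributions, then $H=e^{-L}$ defines a TP2 copula.*

Indeed, $L$ is submodular, so $H$ is TP2. The increments of $L$ in $x$ at any level $y$ dominate those at a large level, which are increments of $\ell$. Hence $L$ is nondecreasing in $x$, and likewise in $y$. On a rectangle, let $a$ be the value of $L$ at the lower left corner and $b,c$ its values at the two adjacent corners. The $H$-volume of the rectangle is at least
$$
e^{-a}-e^{-b}-e^{-c}+e^{a-b-c}=e^{-a}(1-e^{a-b})(1-e^{a-c})\ge0 .
$$
The boundary conditions are inherited from $e^{-\ell}$, which proves the lemma.

Now fix disjoint compact intervals $J_1<J_2<J_3$ of positive $\nu$-measure. Let $J$ be their convex hull and $w$ its length. Throughout, $p\in\{0,1\}$, and $K$ denotes constants that depend neither on the index $k$ nor on the parameter $s$ introduced below.

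For a continuous function $f$ on $\mathbb R$ that vanishes outside $J$, let $\|f\|$ be the least $c$ such that $|f''|\le c\,({\rm d}z+\nu)$ as measures. Then $|f|,|f'|\le K\|f\|$, and Leibniz's rule gives
$$
\|f_1f_2\|\le K\|f_1\|\,\|f_2\|,\qquad\|fg\|\le K\|f\|. \tag{5}
$$

**Step 1: Waves with sources on three rays.** For $\chi\in C_c^\infty(\mathbb R)$ and $h\in\mathbb R$, put
$$
\Lambda_h\chi(\sigma)=\frac12\int_{-h}^h\chi(\sigma+v)\,{\rm d}v,\qquad\hat\chi(\lambda)=\int\chi(\sigma)e^{\lambda\sigma}\,{\rm d}\sigma .
$$
The operator $\Lambda_h$ multiplies $\hat\chi(\lambda)$ by ${\rm sh}_\lambda(h)=\sinh(\lambda h)/\lambda$, where ${\rm sh}_0(h)=h$. The product formula for $\sinh$ therefore yields
$$
\Lambda_{c-b}\Lambda_{z-a}+\Lambda_{a-c}\Lambda_{z-b}+\Lambda_{b-a}\Lambda_{z-c}=0 .
$$
For $a,b,c\in J$, define
$$
\Gamma_{abc}\chi(\sigma,z)=\{\Lambda_{c-b}\Lambda_{(z-a)_+}+\Lambda_{a-c}\Lambda_{(z-b)_+}+\Lambda_{b-a}\Lambda_{(z-c)_+}\}\chi(\sigma).
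$$
This function has compact support and vanishes when $z$ is outside the convex hull of $\{a,b,c\}$. Writing $\delta_a$ for the Dirac mass at $z=a$, direct differentiation gives $\Box\Lambda_{(z-a)_+}\chi=\chi\,\delta_a$. Thus
$$
\Box\Gamma_{abc}\chi=(\Lambda_{c-b}\chi)\,\delta_a+(\Lambda_{a-c}\chi)\,\delta_b+(\Lambda_{b-a}\chi)\,\delta_c . \tag{6}
$$
If $a<b<c$, then for almost every $z$,
$$
(\partial_z\pm\partial_\sigma)\Gamma_{abc}\chi=
\begin{cases}
\mathbf 1(a<z)\,\Lambda_{c-b}\chi\{\sigma\pm(z-a)\},&z<b,\\
-\mathbf 1(z<c)\,\Lambda_{b-a}\chi\{\sigma\mp(c-z)\},&z>b.
\end{cases} \tag{7}
$$

**Step 2: Choice of $\chi$.** There exists $\chi\in C_c^\infty(\mathbb R)$ such that $\hat\chi(j)=0$ for $j=0,1,2,3$ and
$$
\int\chi(\sigma+u)\chi(\sigma+v)e^{p\sigma}\,{\rm d}\sigma>0\qquad\text{whenever }|u|,|v|\le2w. \tag{8}
$$
To see this, take $\chi=\prod_{j=0}^3(\partial_\sigma+j)f$, for which the first requirement is automatic. If $f(\sigma)=e^{-\sigma^2/(2\alpha)}$, Plancherel's identity shows that the integral in (8) is a positive multiple of
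$$
\int\cos\{(u-v)\zeta\}\prod_{j=0}^3\{(j-p/2)^2+\zeta^2\}\,e^{-\alpha\zeta^2}\,{\rm d}\zeta .
$$
The normalized weight concentrates at $0$ as $\alpha\to\infty$, so (8) holds for large $\alpha$. By compactness of $[-2w,2w]^2$, it still holds when $f$ is smoothly truncated far enough from the origin.

**Step 3: First-order terms.** Let $Q_i$ be the quantile function of the normalized restriction of $\nu$ to $J_i$. For $k\ge1$, let $\pi_k^-$ and $\pi_k^+$ be the images under $Q_1$ and $Q_3$ of the uniform laws on $(2^{-k},2^{1-k})$ and $(1-2^{1-k},1-2^{-k})$, respectively. Then $\pi_k^\pm\le K2^k\nu$. Set
$$
Z_k=[Q_1(2^{-k}),Q_3(1-2^{-k})],\qquad\omega_k(z)=\min\{\pi_k^-(-\infty,z],\ \pi_k^+[z,\infty)\}.
$$
The intervals $Z_k$ increase with $k$. The function $\omega_k$ vanishes outside $Z_k$. It equals $1$ on $J_2$ and, if $k\ge2$, on $Z_{k-1}$.

For an integer $m$ and $i\in\{1,\dots,m\}$, let $\pi^{(i)}$ be the image under $Q_2$ of the uniform law on $((i-1)/m,i/m)$, so that $\pi^{(i)}\le m\nu/\nu(J_2)$. Let $E_i$ be the convex hull of its support. The intervals $E_i$ have disjoint interiors. Define
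$$
\phi_k^{(i)}=\iiint\Gamma_{abc}\chi\ \pi_k^-({\rm d}a)\,\pi^{(i)}({\rm d}b)\,\pi_k^+({\rm d}c),\qquad q_p[\phi](z)=\int(\phi_z^2-\phi_\sigma^2)e^{p\sigma}\,{\rm d}\sigma .
$$
Write $\phi_z^2-\phi_\sigma^2=(\phi_z+\phi_\sigma)(\phi_z-\phi_\sigma)$ and apply (7) and (8). As $b-a$ and $c-b$ are bounded away from zero, there exist $K_1,K_2>0$, independent of $k$, $i$ and $m$, such that almost everywhere
$$
K_1\omega_k^2\le q_p[\phi_k^{(i)}]\le K_2\omega_k^2\ \text{ outside }E_i,\qquad|q_p[\phi_k^{(i)}]|\le K_2\ \text{ on }E_i .
$$
Fix $m$ so that $(m-1)K_1-2K_2\ge1$. Then fix $T$, independent of $k$, so large that the $2m$ terms in
$$
\phi_k(\sigma,z)=\sum_{i=1}^m\{\phi_k^{(i)}(\sigma+iT,z)+e^{-iT/2}\phi_k^{(i)}(\sigma-iT,z)\}
$$
have disjoint supports. For both values of $p$, one finds $q_p[\phi_k]=\sum_i(1+e^{-iT})\,q_p[\phi_k^{(i)}]$. Almost every $z$ lies in at most one $E_i$, and hence
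$$
\omega_k^2\le q_p[\phi_k]\le K\omega_k^2\qquad\text{almost everywhere.} \tag{9}
$$

The function $\phi_k$ vanishes unless $|\sigma|\le K$ and $z\in Z_k$. Moreover, $\phi_k$ and $\partial_\sigma^2\phi_k$ are bounded by $K$. By (6) and Step 2,
$$
|\Box\phi_k|\le K2^k\nu,\qquad\|\phi_k(\sigma,\cdot)\|\le K2^k,\qquad\int\phi_ke^{j\sigma}\,{\rm d}\sigma=0\quad(j=0,\dots,3). \tag{10}
$$
Finally, let $P_{k,p}=\frac12\int\phi_k^2e^{p\sigma}{\rm d}\sigma$. The identity $\frac12\Box(\phi^2)=\phi_z^2-\phi_\sigma^2+\phi\,\Box\phi$ gives
$$
\big|P_{k,p}''-p^2P_{k,p}-q_p[\phi_k]\big|\le K2^k\nu, \tag{11}
$$
where functions of $z$ are identified with Lebesgue densities.

**Step 4: Second-order terms.** There exists $\epsilon_0>0$, independent of $k$, with the following property. Suppose that $r_0$ and $r_1$ vanish outside $Z_{k-1}$ (identically, if $k=1$) and that $\|r_p\|\le\epsilon_0$. Then there is a continuous $\psi_k$, vanishing unless $|\sigma|\le K$ and $z\in Z_k$, such that
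$$
\int\psi_ke^{p\sigma}\,{\rm d}\sigma=P_{k,p}+r_p,\qquad\Box\psi_k\ge-K2^k\nu,\qquad\|\psi_k(\sigma,\cdot)\|\le K2^k. \tag{12}
$$

To prove this, choose $\epsilon_0$ so that $|r_p''-p^2r_p|\le\frac12({\rm d}z+\nu)$. Put $Y_p=P_{k,p}+r_p$ and $\mu_p=Y_p''-p^2Y_p$. The measure $\mu_p$ is supported in $Z_k$. Since $\omega_k=1$ on $Z_{k-1}$, relations (9) and (11) imply that
$$
|\mu_p-f_p\,\omega_k^2\,{\rm d}z|\le K2^k\nu
$$
for some functions $f_p$ with values in a fixed interval $[1/2,K_3]$.

Let $\beta_p=\iint{\rm sh}_p(c-b)\,\pi_1^-({\rm d}b)\,\pi_1^+({\rm d}c)>0$. Choose nonnegative $\chi_0,\chi_1\in C_c^\infty(\mathbb R)$ with $\beta_p\hat\chi_p(p)=1$. If $\chi_0$ is supported far to the left and $\chi_1$ far to the right, the matrix $G=(\beta_p\hat\chi_l(p))_{p,l\in\{0,1\}}$ is as close to the identity as desired. Fix these functions so that $G^{-1}$ maps $[1/2,K_3]^2$ into $(0,\infty)^2$. The signed measures defined by $(\varrho_0,\varrho_1)^\top=G^{-1}(\mu_0,\mu_1)^\top$ then satisfy
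$$
-K2^k\nu\le\varrho_l\le K2^k({\rm d}z+\nu).
$$
Now set
$$
\psi_k=\sum_{l=0}^1\iiint\Gamma_{abc}\chi_l\ \varrho_l({\rm d}a)\,\pi_1^-({\rm d}b)\,\pi_1^+({\rm d}c).
$$
This function has the required support. In (6), the coefficient $\Lambda_{c-b}\chi_l$ is nonnegative, and the other two terms contribute at most $K2^k(\pi_1^-+\pi_1^+)$ in absolute value. Together with $|\partial_\sigma^2\psi_k|\le K2^k$, this gives the two inequalities in (12).

For the equality, note that $\sum_l\hat\chi_l(p)\varrho_l=\mu_p/\beta_p$. As $Y_p$ has compact support, $\mu_p$ annihilates every solution of $f''=p^2f$, in particular $a\mapsto{\rm sh}_p(a-c)$ and $a\mapsto{\rm sh}_p(b-a)$. Only the first term of $\Gamma_{abc}$ remains, and
$$
\int\psi_ke^{p\sigma}\,{\rm d}\sigma=\int{\rm sh}_p\{(z-a)_+\}\,\mu_p({\rm d}a)=Y_p(z),
$$
because ${\rm sh}_p(z_+)$ is a fundamental solution of $\partial_z^2-p^2$.

**Step 5: Iteration.** Fix $\sigma_*\ge2$ so that all functions $\phi_k$ and $\psi_k$ above vanish for $|\sigma|\ge\sigma_*$. For $s\in(0,1)$, let $s_k=se^{-2\sigma_*k}$, and note that $8^ks_k\le s$. Define recursively
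$$
u_k(\sigma,z)=(s_k^2\phi_k-s_k^4\psi_k)(\sigma-\log s_k,z),\qquad L_k=\ell-u_1-\dots-u_k,
$$
$$
R_{k,p}=\int(e^{-L_k}-e^{-\ell})e^{p\sigma}\,{\rm d}\sigma,\qquad R_{0,p}=0,
$$
where $\psi_k$ is supplied by Step 4 with $r_p=s_k^{-p-4}R_{k-1,p}$. This $r_p$ vanishes outside $Z_{k-1}$. It must be checked by induction that $\|r_p\|\le\epsilon_0$, which is trivial for $k=1$.

Assume that the bound holds at stage $k$. The functions $u_1,\dots,u_k$ live on disjoint strips, so
$$
R_{k,p}-R_{k-1,p}=s_k^p\int_{-\sigma_*}^{\sigma_*}\{\exp(s_k^2\phi_k-s_k^4\psi_k)-1\}\exp(-s_ke^\sigma g)\,e^{p\sigma}\,{\rm d}\sigma .
$$
By (5), (10) and (12), the term in braces equals
$$
s_k^2\phi_k+s_k^4(\phi_k^2/2-\psi_k)+O(8^ks_k^6)
$$
in the norm $\|\cdot\|$, uniformly in $\sigma$. Expand $\exp(-s_ke^\sigma g)$ in powers of $s_k$. By (10), its terms of orders $0$, $1$ and $2$ integrate to zero against $\phi_ke^{p\sigma}$. The contribution of $s_k^2\phi_k$ to the integral is thus $O(2^ks_k^5)$. By (12), that of $s_k^4(\phi_k^2/2-\psi_k)$ is $-s_k^4r_p+O(4^ks_k^5)$. The previous error $R_{k-1,p}$ therefore cancels, and
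$$
\|R_{k,p}\|\le K8^ks_k^{p+5}.
$$
It follows that $\|s_{k+1}^{-p-4}R_{k,p}\|\le Ks$. This closes the induction when $s$ is small enough.

On the strip $|\sigma-\log s_k|\le\sigma_*$, relations (10) and (12) give, again for small $s$,
$$
\Box u_k\le K2^ks_k^2\,\nu\le s_ke^{-\sigma_*}\nu\le\Box\ell .
$$
By the lemma, each $e^{-L_k}$ defines a TP2 copula. These copulas converge pointwise, and their limit $C$ is a TP2 copula. It satisfies (2) for both values of $p$, because $R_{k,p}\to0$. Finally, $C\ne C_A$, because the strips are disjoint and $\int u_1\,{\rm d}\sigma=-s_1^4P_{1,0}$ is not identically zero, by (9). Hence $C$ is a TP2 twin.

## Appendix C: Proof of Proposition 2

The copula $\Pi={\rm MO}_{0,1}$ was treated at the start of Appendix A. Suppose next that $\kappa=1$ and $\lambda>0$, the case $\lambda=1$ being symmetric. Let $C$ be LTD with $I_p=0$ for one value of $p$.

On $\{y\le\lambda x\}$, one has $\ell=x$, so that $\Delta\le0$, and (1) gives $\Delta=0$ there. On $\{y\ge\lambda x\}$, the function $e^y\Delta=e^yH-e^{-(1-\lambda)x}$ is nondecreasing in $y$ and vanishes at $y=\lambda x$. Thus $\Delta\ge0$ on this sector, and (1) again gives $\Delta=0$.

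For the converse, Proposition 1(c) settles the case $N(A)\ge2$. It remains to verify example (3) for $\lambda,\kappa\in(0,1)$. With $D=\min(\lambda x,\kappa y)$, it reads
$$
e^{x+y}H=e^D+\epsilon D\,(2^{-1-p}-e^{-x-y}).
$$
For $0<\epsilon<1$, the right-hand side is nondecreasing in $D$ and in $x+y$, which gives the LTD inequalities. Monotonicity in $D$ also shows that the singular part of $H_{xy}$ is a nonnegative multiple of the measure $D_{xy}\ge0$.

Where $\kappa y<\lambda x$,
$$
H_{xy}=e^{-x-y}\{(1-\kappa)e^{\kappa y}+\epsilon\,O(1+y)\},
$$
which is positive throughout the sector if $\epsilon$ is small. The other sector is symmetric and the boundary conditions are clear, so (3) is a copula. Lastly, $I_p=0$ because $\int_0^\infty s^p(2^{-1-p}e^{-s}-e^{-2s})\,{\rm d}s=0$.

## Appendix D: Proof of Proposition 3

Clearly (c) implies (a). Assume (a) and put $D=x+y+\log H$, which is nonnegative and nondecreasing in each argument. Let $\ell_B$ be the function $\ell$ associated with $B$. Attraction to $C_B$ and monotonicity give $D(sx,sy)/s\to x+y-\ell_B(x,y)$ as $s\downarrow0$. For $r>0$ and $t\le1/(1+r)$,
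$$
\frac1{A(t)}-1=\int_0^\infty e^{-s}\big[e^{D\{s(1-t),st\}}-1\big]\,{\rm d}s\ge\int_0^\infty e^{-s}D(rst,st)\,{\rm d}s .
$$
Divide by $t$ and let $t\downarrow0$. Fatou's lemma yields
$$
-A'(0)\ge(1+r)\,[1-B\{1/(1+r)\}].
$$
Letting $r\to\infty$ gives the first inequality in (b), and the second is symmetric.

The rest of this appendix shows that (b) implies (c).

**Step 1: Approximation of $B$.** The measure $A''$ satisfies $\int(1-t)A''({\rm d}t)=-A'(0)$ and $\int tA''({\rm d}t)=A'(1)$, and similarly for $B''$. Add to $B''$ the mass $B'(0)-A'(0)$ at $0$ and the mass $A'(1)-B'(1)$ at $1$. By (b), the result is a positive measure $\mu$ with the same total mass and mean as $A''$.

There are continuous, positive densities $f_k$ on $(0,1)$ with this mass and mean, which equal $A''$ near the endpoints and converge weakly to $\mu$. To obtain them, contract $\mu$ slightly toward its mean, smooth it with a narrow symmetric kernel, and mix it with a small proportion of $A''$. Then raise the density to $A''$ near the endpoints. If this is done on small enough neighborhoods, the change in mass and mean can be offset on $[1/3,2/3]$ without losing positivity.

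The functions
$$
A_k(t)=1-\int_0^1\{\min(t,v)-tv\}f_k(v)\,{\rm d}v
$$
satisfy $A_k''=f_k$, agree with $A$ near $0$ and $1$, and converge pointwise to $B$. Put $A_0=A$, and define $\ell_k$, $g_k$ and $\nu_k$ as in Section 2.2. Each $\nu_k$ is a continuous positive function, and $d_k=g_k-g_{k-1}$ is of class $C^2$ with compact support.

**Step 2: Changing the attractor.** Let $h:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For numbers $T_1\ge1$ and $T_{k+1}>2T_k$, to be chosen successively, put $h_k(\sigma)=h(\sigma/T_k)$ and
$$
L_k=\ell+\sum_{j=1}^kh_j(\sigma)\,e^\sigma d_j(z).
$$
One has $L_k=L_{k-1}$ for $\sigma\ge-T_k$. For $\sigma\le-T_k$, one has $L_k=(1-h_k)\ell_{k-1}+h_k\ell_k$, and
$$
\Box L_k=e^\sigma\{(1-h_k)\nu_{k-1}+h_k\nu_k-(2h_k'+h_k'')d_k\}.
$$
As $d_k$ has compact support, this is positive when $T_k$ is large.

**Step 3: Restoring the transforms.** The function
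$$
b_{k,p}(z)=\int(e^{-L_{k-1}}-e^{-L_k})e^{p\sigma}\,{\rm d}\sigma
$$
vanishes outside the support of $d_k$. Its $C^2$ norm tends to $0$ as $T_k\to\infty$, because the integrand and its first two $z$-derivatives are $O(e^\sigma)$ and vanish for $\sigma\ge-T_k$. Choose $a_0,a_1\in C_c^\infty(0,1)$ with $\int a_le^{p\sigma}{\rm d}\sigma=\mathbf 1(l=p)$ for $l,p\in\{0,1\}$. Then
$$
H_k=e^{-L_k}+\sum_{j=1}^k\sum_{p=0}^1a_p(\sigma)\,b_{j,p}(z)
$$
satisfies (2) for both values of $p$.

Given $\epsilon>0$, take each $T_k$ so large that Step 2 applies, that the $C^2$ norm of $b_{k,p}$ is at most $\epsilon2^{-k}$, and that $H_k>0$ and $\Box(-\log H_k)>0$ on the strip $0\le\sigma\le1$. The last requirement can be met by induction, since on this strip $H_k-H_{k-1}$ is $C^2$-small and supported in a compact set that does not depend on $T_k$.

By the lemma, each $H_k$ defines a TP2 copula. So does the limit $H$, which satisfies (2) and is of class $C^2$ on the open quadrant. For $-T_{k+1}\le\sigma\le-T_k$, the value of $-\log H$ lies between $\ell_{k-1}$ and $\ell_k$. Hence $-s^{-1}\log H(sx,sy)\to\ell_B(x,y)$ as $s\downarrow0$, and the copula is attracted to $C_B$. Moreover, $\sup|H-e^{-\ell}|$ is arbitrarily small if $\epsilon$ is small and $T_1$ is large.

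**Step 4: Restoring tau and rho.** By [15, Section 5.1], the coefficients
$$
\tau=1-4\iint H_xH_y\,{\rm d}x\,{\rm d}y,\qquad\rho=12\iint He^{-x-y}\,{\rm d}x\,{\rm d}y-3
$$
are continuous under uniform convergence of copulas. Let $\mathcal V$ be the space of smooth functions $\Phi$, compactly supported in $\{2<\sigma<3\}$, such that $\int\Phi e^{p\sigma}{\rm d}\sigma=0$ for all $z$ and $p=0,1$.

On this strip, $H=e^{-\ell}$. The change in $(\tau,\rho)$ caused by adding $\Phi$ to $H$ is thus a quadratic map $\Psi(\Phi)$ that does not depend on the choices made in Steps 1–3. Its differential at $0$ is
$$
\Phi\mapsto\Big(8\iint\Phi\,(e^{-\ell})_{xy}\,{\rm d}x\,{\rm d}y,\ \ 12\iint\Phi\, e^{-x-y}\,{\rm d}x\,{\rm d}y\Big).
$$
This differential maps $\mathcal V$ onto $\mathbb R^2$. Otherwise, testing against products $a(\sigma)b(z)$ would show that, for each $z$, the following functions of $s=e^\sigma$ are linearly dependent:
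$$
(s^2\ell_x\ell_y+s\nu/4)\,e^{-sg},\qquad s^2e^{-2s\cosh z},\qquad 1,\qquad s .
$$
That is impossible, since $\ell_x\ell_y$ depends only on $z$, $\nu>0$ and $0<g<2\cosh z$.

Restrict $\Psi$ to a two-dimensional subspace on which its differential is invertible. For $\Phi$ in a neighborhood of $0$ in this subspace, $e^{-\ell}+\Phi$ is positive and $\Box\{-\log(e^{-\ell}+\Phi)\}>0$. Every $H_k+\Phi$, and hence $H+\Phi$, then defines a TP2 copula. By the inverse function theorem, the image of this neighborhood under $\Psi$ contains a neighborhood of $0$ in $\mathbb R^2$.

Choose $H$ in Step 3 so close to $e^{-\ell}$ that its error in $(\tau,\rho)$ is cancelled by some such $\Phi$. Adding $\Phi$ affects neither (2) nor the attractor, so $H+\Phi$ has all the properties listed in (c).
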